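# Stronger non-approximability bounds for the Min and Max $TSP(1,2)$ with one or several criteria

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives two kinds of limits on improving the results of Angel, Bampis, Gourvès and Monnot [ANGEL 05] for the $k$-criteria traveling salesman problem with distances one and two.

The first kind applies to all polynomial-time algorithms, whatever the number of tours they return. For every $k\ge1$, the minimization version cannot be approximated with an error below $1/336$ unless $P=NP$, nor with error $1/107$ unless $NP\subseteq BPP$. The second kind is unconditional. For $k\ge 8$, it determines exactly what the nearest neighbor heuristic can guarantee when its preference relations are fixed in advance and ties are broken arbitrarily.

### 1.1. The traveling salesman problem with distances one and two

The single-criterion $TSP(1,2)$ is APX-hard [PAPADIMITRIOU 93] and has an $8/7$-approximation [BERMAN 06]. Its lower bounds have progressed slowly. The error $1/740$ of [ENGEBRETSEN 01] was raised to $1/534$ by Karpinski and Schmied [KARPINSKI 12], and recently to $5/2634\approx1/527$ by Liu, Spalding-Jamieson and Zheng [LIU 26]. Our results compare as follows.

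| Assumption | Errors excluded for Min | Errors excluded for Max |
|---|---|---|
| $P\ne NP$, from [LIU 26] | $\varepsilon<5/2634$ | $\varepsilon<5/5268$ |
| $P\ne NP$, this paper | $\varepsilon<1/336$ | $\varepsilon<1/672$ |
| $NP\not\subseteq BPP$, this paper | $\varepsilon\le1/107$ | $\varepsilon\le1/214$ |

Distances one and two satisfy the triangle inequality, so the ratio $108/107$ is also excluded for the metric TSP. This slightly exceeds $111/110$ [NAGDA 25], the largest bound we know for that problem, but it needs the stronger assumption.

Like the earlier reductions, ours starts from Håstad's parity equations. It uses an eight-vertex gadget with two traversals, an idea that goes back to [PAPADIMITRIOU 78, PAPADIMITRIOU 93]. The reduction of [KARPINSKI 12] spends 8 vertices on each equation with two variables and 27 on each equation with three. We spend 8 vertices on each *variable* with four occurrences, and none on the equations. Together with the amplifiers of Berman and Karpinski, this gives $1/336$.

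To reach $1/107$, we replace the amplifiers by much smaller graphs, wire them at random, and bound a first moment. Random sampling was used to reduce degrees by Trevisan [TREVISAN 01]. Counting only locally optimal assignments is an idea from the study of random formulas [KIROUSIS 98].

### 1.2. Multi-criteria optimization

For the bicriteria Min $TSP(1,2)$, Angel et al. [ANGEL 05] show that $r$ tours cannot guarantee an error below $1/(3r-1)$. This bound vanishes as $r$ grows. For an unrestricted number of tours they inherit the single-criterion bound $1/740$. Our hardness proofs also use one criterion only, and they carry over to every $k$.

On the positive side, their heuristic KNN runs the nearest neighbor rule with $k!$ preference relations and has error $(k-1)/(k+1)$ for $k\ge3$. Manthey and Ram [MANTHEY 09] obtained error $1/3$ for every fixed $k$ by a different method, based on randomized cycle cover algorithms.

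We show that no fixed family of preference relations improves on the error of KNN. For $k\ge8$, the $k!$ relations can be replaced by $\binom{k}{\lfloor k/2\rfloor}$ of them at no loss. With one relation fewer, only the trivial error 1 can be guaranteed.

### 1.3. Organization of the paper

Section 2 contains the definitions and two quoted theorems. Section 3 proves the hardness results. Subsections 3.1 and 3.2 describe the common construction, Subsections 3.3 and 3.4 give the deterministic and the randomized reduction, and Subsection 3.5 treats Pareto curves. Section 4, which is independent of Section 3, deals with the nearest neighbor heuristic. Section 5 concludes.

## 2. Generalities

An instance is a complete graph on $n$ vertices in which each edge has a distance vector in $\{1,2\}^k$. We write $D_i(T)$ for the length of a tour $T$ in criterion $i$. For the Min version, a set of tours is an *$\varepsilon$-approximate Pareto curve* if, for every tour $T^*$, it contains a tour $T$ with $D_i(T)\le(1+\varepsilon)D_i(T^*)$ for all $i$. For the Max version the condition is $D_i(T)\ge(1-\varepsilon)D_i(T^*)$. We call $\varepsilon$ the *error*.

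A graph $H$ defines a single-criterion instance, with distance 1 on its edges and 2 elsewhere. We denote the length of a shortest tour by $\mathrm{opt}(H)$.

**THEOREM A** ([HÅSTAD 01]; in this form [CHLEBÍK 03, Theorem 2]).– *For every $0<\delta<1/4$ there is a constant $q$ for which the following problem is NP-hard. The input is a system $\Phi$ of equations $x\oplus x'\oplus x''=b$, each on three distinct variables, in which every variable occurs exactly $q$ times. One must distinguish between:*

- *yes-instances, where some assignment violates at most a fraction $\delta$ of the equations;*
- *no-instances, where every assignment violates at least a fraction $1/2-\delta$.*

A *wheel* with $2h$ contacts consists of a cycle on $14h$ vertices, called the rim, and a perfect matching. Every seventh vertex of the rim is a *contact*, and the matching is on the other vertices. The wheel is an *amplifier* if every vertex set $S$ is left by at least $\min\{|S\cap C|,|C\setminus S|\}$ edges, where $C$ is the set of contacts.

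**THEOREM B** ([BERMAN 99, BERMAN 01]; see also [KARPINSKI 15]).– *A wheel with a uniformly random matching is an amplifier with probability tending to 1 as $h\to\infty$.*

## 3. Non-approximability in polynomial time

### 3.1. From parity systems to tours

A *parity system* $\Psi$ consists of Boolean variables and constraints. A constraint is a list of two or three literals, and it is satisfied when an even number of them are true. Every variable must occur exactly twice positively and twice negatively. Let $\mathrm{viol}(\Psi)$ be the least number of constraints violated by an assignment.

We build a graph $H(\Psi)$ as follows.

- Each variable gets a *diamond*, made of the cycle $0,1,\dots,7$ and the chord $[3,7]$.
- The vertices $0$ and $4$ stand for the two positive occurrences of the variable, and $2$ and $6$ for the two negative ones. These four vertices are the *corners*.
- For each constraint, we join its two or three corners pairwise by *outer edges*.

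Thus $n$ is eight times the number of variables.

**LEMMA 1.–** $\mathrm{opt}(H(\Psi))\ge n+\frac12\mathrm{viol}(\Psi)-1$.

PROOF.– Take a tour and delete its edges of distance 2, or one arbitrary edge if there is none. What remains is a spanning subgraph $F$ of $H(\Psi)$ made of $p$ paths, and the tour has length at least $n+p-1$. The *deficit* of a vertex is 2 minus its degree in $F$. The deficits sum to $2p$.

Label each corner by the parity of the number of outer edges of $F$ at that corner. The labels in any constraint have an even sum. The two values of a variable give two complementary patterns of truth values on its corners. We claim that the total deficit $\Delta$ of a diamond is at least the Hamming distance from its labels to the nearer pattern.

This distance is at most 2, so the claim holds if $\Delta\ge2$. Summing degrees shows that $\Delta$ has the same parity as the sum of the four labels. If $\Delta=1$, the distances to the two patterns are therefore odd. They sum to 4, so one of them is 1.

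Suppose that $\Delta=0$. Then $F$ contains both edges at $1$ and both edges at $5$. It also contains the chord, since otherwise it would contain the whole 8-cycle. Hence it contains exactly one of $[2,3],[3,4]$ and exactly one of $[6,7],[7,0]$.

The pair $[2,3],[7,0]$ closes a 5-cycle, and so does the pair $[3,4],[6,7]$. The remaining possibilities are the paths

$$0,1,2,3,7,6,5,4\qquad\text{and}\qquad 2,1,0,7,3,4,5,6. \tag{1}$$

In both cases the two ends have one outer edge each and the other corners have none. The labels then form one of the two patterns, which proves the claim.

Give each variable the value of its nearer pattern. Every violated constraint contains a corner whose label differs from its truth value, and there are at most $2p$ such corners. So $\mathrm{viol}(\Psi)\le2p$. ∎

Conversely, consider an assignment that violates $u$ constraints. In each diamond, take the path of (1) whose ends are the true literals. In each constraint with at least two true literals, join two of them by an outer edge. We call the result the *cover* of the assignment.

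Exactly $u$ vertices of the cover have degree 1, and all the others have degree 2. It thus consists of $u/2$ paths and some number $c$ of cycles. Opening the cycles and joining all the paths gives

$$\mathrm{opt}(H(\Psi))\le n+u/2+c. \tag{2}$$

### 3.2. Clouds and wirings

Let $\Phi$ be a system as in Theorem A, with $\nu$ variables and $m$ equations. An equation can be written in four ways as a constraint on three literals, by choosing the signs so that the number of negations has the parity of $b$. Each of its variables is positive in two of these and negative in the other two.

Take $B$ copies of each of these constraints, where $B$ is a constant, and call them *clauses*. There are $M=4Bm$ clauses. Every literal of $\Phi$ occurs $h=2Bq$ times, and

$$3M=2h\nu .$$

A *cloud* is a set of variables, each with two positive and two negative *ports*, together with some *links*. A link pairs two ports of the same sign, and each port is in at most one link. Read as a constraint on two literals, a link says that its two variables are equal. The unpaired ports are the *terminals*. We require $h$ terminals of each sign.

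The links of one sign split the variables of the cloud into cycles and $h/2$ paths, each path joining two terminals. Let $\kappa$ be the larger of the two numbers of cycles, one for each sign.

Take one copy of a fixed cloud for each variable $x$ of $\Phi$. A *wiring* specifies, for each literal of $x$, a bijection from its $h$ occurrences to the terminals of the same sign in the cloud of $x$. The links and the wired clauses form a parity system $\Psi$. In a *random wiring*, the bijections are uniform and independent.

**LEMMA 2.–** *Let $h$ be large enough in terms of $\delta$. There is a set of* good *wirings with the following properties.*

1. *A random wiring is good with probability at least $9/10$.*
2. *For a fixed cloud, a good wiring can be found in deterministic polynomial time.*
3. *If $\Phi$ is a yes-instance and the wiring is good, then $\mathrm{opt}(H(\Psi))\le n+3\delta M+\kappa\nu$.*

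PROOF.– Match two occurrences of a literal when their terminals are the ends of one of the $h/2$ paths of that sign. This defines a cubic multigraph $\Gamma$ on the clauses. Let $L=\lceil1/\delta\rceil$, and let $Y$ be the number of cycles of $\Gamma$ of length at most $L$. The wiring is good if $Y\le\delta M$.

In a random wiring, the matchings of the different literals are uniform and independent. A cycle of length $j$ is described by a starting occurrence and $j-1$ binary choices, one for the exit from each further clause.

Reveal the matched partners along this walk one at a time. To close the cycle, the last partner must be one of two given occurrences. This has conditional probability at most $2/(h-2L)$. Hence, for large $h$,

$$\mathbb E\,Y\le\frac{3M\,2^{L+1}}{h-2L}\le\frac{\delta M}{10}.$$

Markov's inequality gives property 1.

Since $h$ and $L$ are constants, there are $O(M)$ potential cycles of length at most $L$. The probability of each is easy to compute, also when some bijections are already fixed. So we can fix the bijections one at a time without increasing the conditional expectation of $Y$. This gives property 2.

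For property 3, give all variables of each cloud the value from an assignment of $\Phi$ that violates at most $\delta m$ equations. No link is violated, and at most $\delta M$ clauses are. At most $\kappa\nu$ cycles of the cover lie inside a single cloud. The other cycles correspond to vertex-disjoint cycles of $\Gamma$, because each clause supplies at most one outer edge. There are at most $Y+M/L\le2\delta M$ of them. Now apply (2). ∎

### 3.3. A deterministic reduction

**THEOREM 1.–** *For every sufficiently small $\delta>0$, it is NP-hard to distinguish graphs $H$ on $n$ vertices with $\mathrm{opt}(H)\le(1+\delta)n$ from those with $\mathrm{opt}(H)\ge(1+\frac1{336}-\delta)n$.*

PROOF.– Let $L=\lceil1/\delta\rceil$. In a random wheel, a cycle of length at most $2L$ with $i\ge1$ matching edges is determined by $i$ arcs of the rim. There are $O(h^i)$ candidates, each present with probability $O(h^{-i})$. So the expected number of cycles of length at most $2L$ is bounded independently of $h$.

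By Theorem B, for large $B$ some amplifier with $2h$ contacts has at most $\sqrt h$ such cycles. We fix one. It has constant size.

Contract every second edge of the rim, keeping loops and parallel edges, and give each contact a terminal. We obtain $7h$ variables with four ports each, $13h$ links and $2h$ terminals.

To choose the signs, temporarily join the terminals in pairs through $h$ new vertices of degree 2. The resulting multigraph is connected and Eulerian. It has $15h$ edges, which is an even number. Alternate the signs along an Euler tour. Each variable receives two ports of each sign, and there are $h$ terminals of each sign. We have built a cloud, and

$$n=56h\nu=84M.$$

The cycles of one sign are vertex-disjoint. Each of length at most $L$ gives a different cycle of the wheel of length at most $2L$. Therefore $\kappa\le\sqrt h+7h/L$, and $\kappa\nu\le11\delta M$ for large $h$. Use a good wiring. By Lemma 2, a yes-instance gives $\mathrm{opt}\le n+14\delta M\le(1+\delta)n$.

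Now let $\Phi$ be a no-instance, and consider an assignment of $\Psi$ violating $u$ links and $v$ clauses. Reset each cloud to the value held by the majority of its terminals. By the amplifier property, at most $u$ terminals change in total. The new assignment violates at most $u+v$ clauses, and it comes from an assignment of $\Phi$. Hence $u+v\ge(1/2-\delta)M$.

Lemma 1 gives $\mathrm{opt}\ge n+(1/4-\delta/2)M-1$. For large $n$ this is at least $(1+\frac1{336}-\delta)n$. ∎

### 3.4. A randomized reduction

An amplifier protects against every wiring. When the wiring is random, a much smaller cloud suffices.

Let $G$ be a 4-regular graph of girth at least $g$ on $N=h/6$ vertices. Such graphs exist for every $g$ [ERDŐS 63]. By taking disjoint copies and a suitable $B$, we can make $h$ as large as we wish. Orient $G$ so that every vertex has in-degree and out-degree 2.

The vertices of $G$ are variables of the cloud. Replace each arc from $a$ to $a'$ by a *chain* $a,y_1,y_2,y_3,a'$ with three new *inner* variables. The four links of the chain are numbered $1,2,3,4$ and have signs $+,-,+,-$. Thus $y_j$ lies between links $j$ and $j+1$.

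All ports of the vertices of $G$ are used by links. Each of the $6N=h$ inner variables has one positive and one negative terminal. Since an inner variable has only one link of each sign, $\kappa=0$. We also have

$$M=4N\nu,\qquad n=56N\nu=14M.$$

Call an assignment of $\Psi$ *tidy* if no chain has two consecutive violated links. If the first violated link of a chain has number $j\le3$, we *mark* the variable $y_j$ of that chain. Tidiness and marks do not depend on the wiring. At most one third of the inner variables of a cloud are marked.

**LEMMA 3.–** *For every wiring, some optimal assignment of $\Psi$ is tidy and satisfies every clause that contains a marked variable.*

PROOF.– Give link $j$ of each chain the weight $5-j$. Among the optimal assignments, choose one that minimizes the total weight of the violated links.

Suppose that a link $j\le3$ is violated and that $y_j$ lies in a second violated constraint. The four constraints containing $y_j$ are distinct, and flipping $y_j$ changes the status of all four. The number of violated constraints does not increase. The total weight drops by at least $(5-j)-(4-j)=1$, a contradiction.

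So whenever a link $j\le3$ is violated, link $j+1$ and both clauses of $y_j$ are satisfied. ∎

#### 3.4.1. Analysis of a random wiring

We fix the constants

$$z=\frac2{13},\qquad r=\frac{1+8z/27}{1+z}=\frac{367}{405},\qquad t=r^2 .$$

For an assignment $\sigma$, let $\ell(\sigma)$ be its number of violated links and $f(\sigma)$ its number of marked variables. For a clause $C$, put

$$w_C(\sigma)=\begin{cases}1&\text{if }C\text{ is satisfied},\\ z&\text{if }C\text{ is violated and contains no marked variable},\\ 0&\text{otherwise.}\end{cases}$$

By Lemma 3, every wiring satisfies

$$z^{\mathrm{viol}(\Psi)}\le\sum_{\sigma\text{ tidy}}z^{\ell(\sigma)}\prod_Cw_C(\sigma). \tag{3}$$

**LEMMA 4.–** *If $\Phi$ is a no-instance, then for every fixed $\sigma$ and a random wiring,*

$$\mathbb E\prod_Cw_C(\sigma)\le(h+1)^{12M/h}\,e^{3\delta M}\Big(\frac{1+z}2\Big)^Mt^{f(\sigma)} .$$

PROOF.– *Passing to independent choices.* Each inner variable is of one of four kinds, according to its value and its mark. The product depends only on the kinds received by the occurrences.

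Consider the model in which each occurrence of a literal of $x$ independently picks a uniform inner variable of the cloud of $x$. For one literal, the $h$ picks reproduce the exact numbers of variables of each kind with probability at least $(h+1)^{-4}$ [COVER 06, Theorem 11.1.4]. Conditioned on this event, the kinds are distributed as under a uniform bijection.

There are $2\nu=3M/h$ literals. At the price of a factor $(h+1)^{12M/h}$, we may therefore work in the independent model. In that model the $w_C$ are independent.

*One clause.* For a variable $x$ of $\Phi$, define three averages over the inner variables $y$ of its cloud:

- $s_x$ is the average of $(-1)^{\sigma(y)}$;
- $s'_x$ is the same average with the marked terms replaced by 0;
- $\mu_x\le1/3$ is the fraction of marked variables.

Let $C$ come from the equation $x\oplus x'\oplus x''=b$. For $a\in[-1,1]^\nu$, put

$$\chi_C(a)=(-1)^ba_xa_{x'}a_{x''},\qquad U_C=(1-\mu_x)(1-\mu_{x'})(1-\mu_{x''}).$$

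The clause is satisfied with probability $(1+\chi_C(s))/2$. It is violated and free of marks with probability $(U_C-\chi_C(s'))/2$. Hence

$$\mathbb E\,w_C=\frac{1+zU_C}2\,(1+\xi_C),\qquad\text{where}\quad\xi_C=\frac{\chi_C(s)-z\chi_C(s')}{1+zU_C}. \tag{4}$$

*The factors $1+\xi_C$.* Since $\Phi$ is a no-instance, $\sum_C\chi_C(a)\le2\delta M$ for all $a\in\{-1,1\}^\nu$. The sum is multilinear and odd in $a$. So $|\sum_C\chi_C(a)|\le2\delta M$ on the whole cube $[-1,1]^\nu$.

Expand $1/(1+zU_C)=\sum_{j\ge0}(-z)^jU_C^j$. We have $U_C^j\chi_C(a)=\chi_C(a^{(j)})$, where $a^{(j)}_x=(1-\mu_x)^ja_x$ again defines a point of the cube. It follows that

$$\sum_C\xi_C\le2\delta M\,\frac{1+z}{1-z}\le3\delta M .$$

The factors $1+\xi_C$ are nonnegative, so their product is at most $e^{3\delta M}$.

*The factors $1+zU_C$.* The function $u\mapsto\ln(1+zu^3)$ has second derivative $3zu(2-zu^3)/(1+zu^3)^2$, so it is convex on $[0,1]$. Bounding it by its chord on $[2/3,1]$ gives

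$$1+z(1-\mu)^3\le(1+z)\,r^{3\mu}\qquad(0\le\mu\le1/3).$$

By Hölder's inequality,

$$1+zU_C\le\prod_{v\in\{x,x',x''\}}\big(1+z(1-\mu_v)^3\big)^{1/3}\le(1+z)\,r^{\mu_x+\mu_{x'}+\mu_{x''}} .$$

Each variable $x$ occurs in $2h$ clauses, and its cloud has $h\mu_x$ marked variables. Over all clauses, the exponents of $r$ thus add up to $2f(\sigma)$. Multiplying (4) over all $C$ proves the lemma. ∎

It remains to sum over the assignments of one cloud. Put

$$\alpha=1+3tz^2=1.05830\ldots,\qquad\beta=z(1+3t)=0.53283\ldots$$

**LEMMA 5.–** *Let $Z$ be the sum of $z^{\ell(\sigma)}t^{f(\sigma)}$ over the tidy assignments $\sigma$ of one cloud. Then*

$$Z\le\Big(\frac{(\alpha+\beta)^2}{2}\,e^{\eta(g)}\Big)^N,$$

*where $\eta(g)$ depends only on $g$ and tends to 0 as $g\to\infty$.*

PROOF.– Fix the values of the vertices of $G$. The assignments of the inner variables of a chain correspond bijectively to the sets of violated links of the appropriate parity.

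If the two ends of the chain agree, the tidy sets are $\emptyset$, $\{1,3\}$, $\{1,4\}$ and $\{2,4\}$. Their total weight is $\alpha$. If the ends disagree, the tidy sets are the four singletons, and all but $\{4\}$ produce a mark. Their total weight is $\beta$.

Let $\theta=(\alpha-\beta)/(\alpha+\beta)$. Since $\beta<\alpha<2\beta$, we have $0<\theta<1/3$. The classical high-temperature expansion of the Ising model gives

$$Z=\sum_{\tau\in\{\pm1\}^N}\ \prod_{[a,a']\in G}\frac{\alpha+\beta}2\,(1+\theta\tau_a\tau_{a'})=2^N\Big(\frac{\alpha+\beta}2\Big)^{2N}\sum_E\theta^{|E|},$$

where $E$ ranges over the edge sets of $G$ in which all degrees are even.

Every such set is an edge-disjoint union of cycles. The last sum is therefore at most $\prod_K(1+\theta^{|K|})$, the product being over the cycles $K$ of $G$. There are at most $4N\cdot3^{j-1}$ cycles of length $j$, and none when $j<g$. We may take $\eta(g)=\frac43\sum_{j\ge g}(3\theta)^j$. ∎

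**THEOREM 2.–** *For every sufficiently small $\delta>0$, there is a randomized polynomial-time reduction from the problem of Theorem A to graphs $H$ on $n$ vertices such that, with probability at least $9/10$:*

- *a yes-instance gives $\mathrm{opt}(H)\le(1+\delta)n$;*
- *a no-instance gives $\mathrm{opt}(H)\ge\big(1+\frac{131}{14000}\big)n-1$.*

PROOF.– Use the cloud of this subsection with a random wiring. The first statement follows from Lemma 2, because $\kappa=0$ and $n=14M$.

For a no-instance, take expectations in (3). The sum over $\sigma$ factors over the $\nu$ clouds, and $N\nu=M/4$. Lemmas 4 and 5 give

$$\mathbb E\,z^{\mathrm{viol}(\Psi)}\le\Big(\lambda\,(h+1)^{48/h}\,e^{12\delta+\eta(g)}\Big)^{M/4},$$

where

$$\lambda=\frac{(\alpha+\beta)^2}2\Big(\frac{15}{26}\Big)^4<1.26588\times0.11079<0.1403 .$$

Choose $\delta$ small, then $g$ large, then $h$ large. The expectation is then at most $0.1404^{M/4}$.

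On the other hand, $z^{1.048}=0.14062\ldots>0.1406$. By Markov's inequality,

$$\Pr\big[\mathrm{viol}(\Psi)\le0.262M\big]\le\frac{\mathbb E\,z^{\mathrm{viol}(\Psi)}}{(z^{1.048})^{M/4}}\le\Big(\frac{1404}{1406}\Big)^{M/4}.$$

This is below $1/10$ for large $B$. Outside this event, Lemma 1 gives $\mathrm{opt}(H)\ge n+0.131M-1$, and $M=n/14$. ∎

### 3.5. Consequences for Pareto curves

**COROLLARY 1.–** *Let $k\ge1$, and consider polynomial-time algorithms that return an $\varepsilon$-approximate Pareto curve of any size for the $k$-criteria $TSP(1,2)$.*

1. *Unless $P=NP$, no deterministic algorithm achieves $\varepsilon<1/336$ for the Min version, or $\varepsilon<1/672$ for the Max version.*
2. *Unless $NP\subseteq BPP$, no randomized algorithm achieves, with probability at least $1/2$, the error $1/107$ for the Min version, or $1/214$ for the Max version.*

*Both statements hold even if the only distance vectors are $(1,2,\dots,2)$ and $(2,1,\dots,1)$.*

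PROOF.– For the Min version, give the first of these vectors to the edges of $H$ and the second to all other pairs. An $\varepsilon$-approximate Pareto curve contains a tour with $D_1\le(1+\varepsilon)\,\mathrm{opt}(H)$.

For the Max version, exchange the two vectors. A tour of length $\Lambda$ in the instance defined by $H$ now has $D_1=3n-\Lambda$. A gap between $(1+\delta)n$ and $(1+\gamma)n$ becomes a gap between $(2-\delta)n$ and $(2-\gamma)n$.

Apply Theorems 1 and 2 with $\delta$ small, and note that $131/14000>1/107$. A randomized algorithm is repeated a constant number of times, and its best tour for the first criterion is kept. ∎

For $k=2$, these instances belong to the class with vectors $(1,2)$ and $(2,1)$ studied in [ANGEL 05], in which every tour is Pareto optimal.

## 4. The nearest neighbor heuristic for the $k$-criteria Min $TSP(1,2)$

We identify a distance vector with the set of criteria on which it equals 1. A *preference relation* is a total preorder $\preccurlyeq$ on these sets, in which smaller means preferred.

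A *run* for $\preccurlyeq$ starts at any vertex. It repeatedly moves to an unvisited vertex along a most preferred edge, breaking ties arbitrarily, and finally closes the tour. A family of relations, fixed independently of the instance, *guarantees the error $\varepsilon$* if, on every instance, any choice of one run per relation is an $\varepsilon$-approximate Pareto curve. Every nonempty family guarantees the error 1.

### 4.1. Lower bounds

We use the classical fact that the complete graph on $n$ vertices contains $\lfloor(n-1)/2\rfloor$ edge-disjoint tours [LUCAS 92]. If all edges of a tour carry the same vector, and this vector is most preferred among those of the instance, then the tour is a run.

**THEOREM 3.–** *Let $k\ge2$.*

1. *No family of preference relations guarantees an error below $(k-1)/(k+1)$.*
2. *No family of fewer than $\binom k{\lfloor k/2\rfloor}$ relations guarantees an error below 1.*

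PROOF.– For the first statement, use only the $k$ vectors that have exactly one coordinate equal to 2. Let $n\ge2k+3$ be a multiple of $k$, and take $k+1$ edge-disjoint tours. Give each vector to all edges of one of the first $k$ tours. On the last tour $T^*$, use each vector $n/k$ times. Give the remaining edges any of these vectors.

Every relation has a run that uses a single vector, and this run has length $2n$ in one criterion. Since $D_i(T^*)=(1+1/k)n$ for all $i$, the ratio is $2k/(k+1)=1+(k-1)/(k+1)$.

For the second statement, say that $\preccurlyeq$ *protects* a set $S$ if every $A\preccurlyeq S$ contains $S$. Two sets protected by the same relation are comparable under inclusion. So each relation protects at most one set of size $\lfloor k/2\rfloor$, and some $S$ of this size is protected by no relation of the family.

For each relation $\preccurlyeq_j$, pick $A_j\preccurlyeq_jS$ with $A_j\not\supseteq S$. Build an instance that uses only the vector $S$ and the vectors $A_j$, and in which each of them fills a whole tour.

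For each relation, one of the $A_j$ is most preferred in this instance. The corresponding run has length $2n$ in some criterion of $S$. The tour filled by $S$ has length $n$ in that criterion. ∎

### 4.2. A smallest optimal family

For a permutation $\pi$ of the criteria, KNN uses the relation $\preccurlyeq_\pi$ that prefers the vectors equal to 1 on a longer prefix of $\pi$. The next lemma is Lemma 11 of [ANGEL 05]. We include its short proof.

**LEMMA 6.–** *Let $R$ be a prefix of $\pi$, let $T$ be a run for $\preccurlyeq_\pi$, and let $T^*$ be any tour. Then $T$ has at least half as many edges equal to 1 on all of $R$ as $T^*$ has.*

PROOF.– Charge each such edge of $T^*$ to the endpoint that $T$ visits first. The edge is available at that moment, so $T$ leaves this endpoint along an edge equal to 1 on $R$. Each vertex is charged at most twice. ∎

**THEOREM 4.–** *For $k\ge8$, some $\binom k{\lfloor k/2\rfloor}$ of the $k!$ relations of KNN guarantee the error $(k-1)/(k+1)$.*

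PROOF.– *The family.* Assign to each pair of criteria two triples containing it, so that no triple is assigned twice. This is possible by Hall's theorem. Indeed, if we take two copies of each pair, then each copy lies in $k-2\ge6$ triples and each triple contains 6 copies. Also fix a tournament on the criteria in which all out-degrees are at least 3.

Partition the subsets of $\{1,\dots,k\}$ into $\binom k{\lfloor k/2\rfloor}$ chains [DE BRUIJN 51]. Discard the sets of size above $k-3$. Extend each chain to a permutation that has all sets of the chain as prefixes.

When a chain contains the complement of a triple, we are still free to order that triple. If the triple $\{a,b,c\}$ is assigned to the arc $a\to b$, we end the permutation with $c,b,a$.

*A sufficient condition.* Fix a tour $T^*$ and write $D_i(T^*)=\big(1+\frac{1-u_i}k\big)n$, so that $u_i\le1$. Let $S=\{i:u_i>0\}$. Outside $S$, every tour is within the ratio $2k/(k+1)$ of $T^*$. For $i\in S$, a tour is within this ratio as soon as it has $2u_in/(k+1)$ edges equal to 1 in criterion $i$.

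Let $R\subseteq S$ be a prefix of $\pi$ that contains $i$. At most $\sum_{j\in R}(1-u_j)n/k$ edges of $T^*$ have a 2 somewhere in $R$. By Lemma 6, every run for $\preccurlyeq_\pi$ has at least

$$\frac n{2k}\Big(k-|R|+\sum_{j\in R}u_j\Big)$$

edges equal to 1 in criterion $i$. This is at least $2u_in/k$, and hence enough, provided that

$$k-|R|+\big|\{j\in R:u_j\ge u_i\}\big|\ge4 . \tag{5}$$

*Choice of the permutation.* If $|S|\le k-3$, take a permutation with prefix $S$. Then (5) holds with $R=S$ for all $i\in S$.

Otherwise, let $i_1,i_2,i_3$ be three criteria with the largest values of $u$, in non-increasing order. We take a permutation ending with $c,b,a$, chosen as follows.

- If $|S|=k-2$, let $a\to b$ be the arc on the complement of $S$.
- If $|S|=k-1$, let $a$ be the criterion outside $S$, and choose an arc $a\to b$ with $b\notin\{i_1,i_2\}$.
- If $|S|=k$, choose $a\notin\{i_1,i_2,i_3\}$, and then $b$ as in the previous case.

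In all three cases, two triples are assigned to the arc, so we can choose $c\ne i_1$. Moreover, $S$ is a prefix of the permutation.

For $i\in S$, let $R$ be the prefix that ends at $i$. If $i\notin\{a,b,c\}$, the left side of (5) is at least $3+1$. For $i=c$, $i=b$ and $i=a$, it is at least $2+2$, $1+3$ and $0+4$ respectively. So (5) holds for every $i\in S$. ∎

By Theorems 3 and 4, for $k\ge8$ the best error guaranteed by $x$ fixed preference relations is exactly $1$ if $x<\binom k{\lfloor k/2\rfloor}$, and exactly $(k-1)/(k+1)$ otherwise.

## 5. Concluding remarks

For the nearest neighbor heuristic with fixed preferences, the positive and negative results now coincide when $k\ge8$. Rules whose preferences change during a run are outside the scope of Theorem 3.

For general polynomial-time algorithms a wide gap remains, between our bound $1/107$ and the error $1/3$ of [MANTHEY 09]. We do not know how to derandomize Theorem 2, since Lemma 4 relies on the randomness of the whole wiring. It would also be interesting to find a reduction in which several criteria give a larger bound than one.
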